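# THE BANACH SPACES IN WHICH POLYNOMIAL CONSTRAINTS OBEY THE STRONG FUZZY MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge3$. We show that all vector valued polynomial equality constraints of degree at most $d$ on a Banach space obey the strong fuzzy multiplier rule if and only if the space is reflexive and its real polynomials of degree at most $d$ are weakly sequentially continuous. For $\ell_p$, $1<p<\infty$, this means $d<p$. In infinite dimensional Hilbert space the rule fails for one explicit real constraint of degree four, the least degree possible for a single real constraint. In every infinite dimensional Banach space it fails for one real $C^1$ constraint. It follows that none of the usual subdifferentials, including Clarke's, satisfies the strong fuzzy sum rule in such a space, even for indicator functions of $C^1$ domains plus a linear term.

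Throughout, $X$ and $Y$ are real Banach spaces and $B_X$ is the closed unit ball of $X$. Polynomials are continuous, and derivatives are taken in the Fréchet sense. A $C^1$ map $G:X\to Y$ *obeys the strong (fuzzy) multiplier rule* if, whenever $\bar x$ is a local minimizer of a $C^1$ function $f$ on $\{G=0\}$ and $\varepsilon>0$, there are $x\in\bar x+\varepsilon B_X$ and $y^*\in Y^*$ with
$$\|f'(x)+y^*\circ G'(x)\|<\varepsilon .$$
No constraint qualification is imposed. This is the smooth counterpart of the strong fuzzy sum rule, and in nonlinear programming it is called the approximate Karush–Kuhn–Tucker condition [AHM]. The following sufficient condition covers all finite dimensional spaces. It is essentially [BKMW, Proposition 3.3]; see also [KSW].

**Theorem 0.** *If $X$ is reflexive and the $C^1$ map $G$ is weak-to-weak sequentially continuous, then $G$ obeys the strong multiplier rule.*

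*Proof.* Let $\bar x=0$ and $t=f'(0)$. Choose $r>0$ so that $t(x)+\varepsilon\|x\|\ge0$ for all feasible $x\in rB_X$. Let $x_k$ minimize $t+2\varepsilon\|\cdot\|+k\|G(\cdot)\|$ on $rB_X$. The minimum is at most $0$, so a subsequence converges weakly to a feasible $x$, and along it $2\varepsilon\limsup\|x_k\|\le-t(x)\le\varepsilon\|x\|$. Hence $x_k\to0$ along this subsequence. For large $k$, the first order condition at $x_k$ gives $y^*$ with $\|t+y^*\circ G'(x_k)\|\le2\varepsilon$. □

Ioffe [I] proved the strong fuzzy sum rule for lower semicontinuous functions in finite dimensions. Vanderwerff and Zhu [VZ] showed that it fails in every infinite dimensional Banach space, and deduced a corresponding limitation on nonsmooth multiplier rules. Deville and Ivanov [DI] found another counterexample independently. The search for sufficient conditions, urged in [VZ], has led to refinements [KM, FKM] of the uniform lower semicontinuity used in [BZ].

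The functions in [VZ] have very irregular domains. This leaves open whether smoothness, or even algebraic structure, can replace compactness, and whether a larger subdifferential can restore the sum rule. A linear constraint on $\ell_1$ shows that Theorem 0 needs reflexivity [BKMW, Example 3.6]. We know of no published counterexample with smooth data in a reflexive space.

Theorem 1 gives a $C^1$ counterexample in every infinite dimensional space. Our main result, Theorem 2, shows that the rule holds for all polynomial constraints of degree at most $d$, where $d\ge3$, only when Theorem 0 applies to all of them. Theorem 3 gives an explicit quartic example in Hilbert space. All the examples have the following form.

**Definition.** Let $t\in X^*$, and let $G:X\to Y$ be $C^1$ with $G(0)=0$. We call $(t,G)$ a *limiting pair* if there are a neighborhood $\Omega$ of $0$ and $c>0$ such that

(a) $t(x)=0$ whenever $x\in\Omega$ and $G(x)=0$;

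(b) $\|t+y^*\circ G'(x)\|\ge c$ for all $x\in\Omega$ and $y^*\in Y^*$.

Such a $G$ violates the rule, with $f=t$. Condition (b) holds if there is a constant $C$ such that each $x\in\Omega$ admits a vector $v$ with
$$t(v)=1,\qquad G'(x)v=0,\qquad\|v\|\le C.\tag{1}$$
A limiting pair on a complemented subspace gives one on $X$, by composition with a projection. If $Y=\ell_2$, then $(t,\|G\|^2)$ is also a limiting pair. Finally, countably many real polynomials of degree at most $d$, multiplied by small positive constants, are the coordinates of one polynomial $X\to\ell_2$ of degree at most $d$.

Our first two constructions treat $t$ as time and use time intervals accumulating at $0$. This idea comes from Godunov's counterexample to Peano's theorem [G]. Fix $C^\infty$ functions $\theta_k,\gamma_n:\mathbb R\to[0,1]$, $k,n\ge1$, such that

- $\theta_k(t)=0$ for $|t|\le1/(k+1)$, and $\theta_k(t)=1$ for $|t|\ge1/k$;
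- $\gamma_n=0$ outside $(2^{-n},2^{2-n})$, and $\sum_n\gamma_n=1$ on $(0,1]$.

At most two of the $\gamma_n$ are nonzero at any point. Put $M_k=\max|\theta_k'|\ge1$.

**Lemma 1.** *Suppose real numbers $t,\eta_{k,n},\beta_k$ and $b_k\in[0,1]$ satisfy, for all $k,n\ge1$,*
$$\eta_{k,n}=\theta_k(t)\gamma_n(\beta_{k+1}),\qquad \beta_k=\tfrac12\Big(b_k+\sum_n2^{-n}\eta_{k,n}\Big).$$
*Suppose also that $b_k=1$ if $\max_n\eta_{k,n}=0$, and $b_k=0$ if $\max_n\eta_{k,n}\ge1/2$. Then $t=0$.*

*Proof.* The hypotheses give $0<\beta_k\le1$ for all $k$. If $t\ne0$ and $k\ge1/|t|$, then $\eta_{k,n}=\gamma_n(\beta_{k+1})$, so $b_k=0$. Since $2^{-n}<\beta_{k+1}$ whenever $\eta_{k,n}\neq0$, we get $\beta_k\le\beta_{k+1}/2$. Iterating gives $\beta_k\le2^{-j}$ for every $j$, a contradiction. □

**Theorem 1.** *Every infinite dimensional Banach space $X$ carries a limiting pair $(t,g)$ in which $g:X\to[0,\infty)$ is $C^1$ and $\Omega=X$.*

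*Proof.* We first find a biorthogonal system $(e_i,e_i^*)$ with $\|e_i\|\le3$ and $e_i^*\to0$ weak-star. The Josefson–Nissenzweig theorem [D, Chapter XII] provides a weak-star null sequence of unit functionals $u_j^*$. Suppose the pairs with $i<n$ are chosen, and let $\Pi=\sum_{i<n}e_i^*(\cdot)e_i$. Then $\|u_j^*\circ\Pi\|\to0$.

For large $j$, the distance from $u_j^*$ to $\operatorname{span}\{e_i^*:i<n\}$ exceeds $1/3$. Otherwise a limit of nearest points would have norm at least $2/3$ and, by weak-star lower semicontinuity, at most $1/3$. Take such a $j\ge n$ with $\|u_j^*\circ\Pi\|<1/n$. Choose $e_n\in\ker\Pi$ with $\|e_n\|\le3$ and $u_j^*(e_n)=1$, and put $e_n^*=u_j^*-u_j^*\circ\Pi$.

Relabel the system as $(e_0,t)$ and $(e_{k,n},e_{k,n}^*)$, $k,n\ge1$. The space $c_0$ has an equivalent Fréchet smooth norm [DGZ]. So there is a Lipschitz $C^1$ function $b:c_0\to[0,1]$ with $b(0)=1$ and $b(\eta)=0$ for $\|\eta\|_\infty\ge1/2$. Define functions on $X$ by
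$$\eta_{k,n}=M_ke^*_{k,n},\qquad \beta_k=\tfrac12\Big(b\big((\eta_{k,n})_n\big)+\sum_n2^{-n}\eta_{k,n}\Big),\qquad I_{k,n}=\eta_{k,n}-\theta_k(t)\gamma_n(\beta_{k+1}).$$
Each $I_{k,n}$ is Lipschitz and $C^1$, and vanishes at $0$. For sufficiently small $\kappa_{k,n}>0$,
$$g=\sum_{k,n}\kappa_{k,n}\frac{I_{k,n}^2}{1+I_{k,n}^2}$$
is $C^1$ and can be differentiated termwise. By Lemma 1, $t=0$ wherever $g=0$.

It remains to verify (1). If every $\theta_k'$ vanishes at $t=t(x)$, take $v=e_0$. Otherwise $1/(k+1)<|t|<1/k$ for some $k$, and we take
$$v=e_0+\frac{\theta_k'(t)}{M_k}\sum_n\gamma_n(\beta_{k+1}(x))\,e_{k,n}.$$
Then $\|v\|\le9$ and $I_{k,n}'(x)v=0$. The coordinates $\eta_{k,n}$ occur elsewhere only in the functions $I_{k-1,n}$, where $\theta_{k-1}(t)=0$. Also $\theta_l'(t)=0$ for $l\ne k$. Hence $g'(x)v=0$. □

To obtain polynomials of bounded degree, we evaluate polynomials of high degree with the help of auxiliary variables. The next lemma does so while keeping the velocities of those variables small, even at infeasible points.

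**Lemma 2.** *Let $\Phi$ be a real polynomial on $\mathbb R^n$ with $\Phi(0)=0$, and let $\rho,\delta>0$. There are $N$ and polynomials $g_0,\dots,g_N$ in $(\pi,\alpha)\in\mathbb R^n\times\mathbb R^{2N}$ such that:*

*(a) each $g_i$ is a linear combination of the $\pi_j$, the $\pi_j\alpha_l$, and monomials in $\alpha$ of degree one, two or three;*

*(b) $g_0=\Phi(\pi)$ wherever $g_1=\dots=g_N=0$;*

*(c) if $|\pi|\le\rho$ and $\|\alpha\|_\infty\le1$, there is a linear map $S:\mathbb R^n\to\ell_1^{2N}$ with $\|S\|\le\delta$ such that, for every $\dot\pi$, the derivative of $(g_0,\dots,g_N)$ at $(\pi,\alpha)$ in the direction $(\dot\pi,S\dot\pi)$ is $(\Phi'(\pi)\dot\pi,0,\dots,0)$.*

*Proof.* List the monomials in $\pi$ of degrees $1,\dots,\max\{1,\deg\Phi\}$ by increasing degree, and attach variables $\xi_1,\dots,\xi_N$ to them. Put $g_i=\xi_i-\pi_i$ for $i\le n$. For $i>n$, write the $i$-th monomial as a product of two earlier ones, with indices $i',i''$, and put $g_i=\xi_i-\xi_{i'}\xi_{i''}$.

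Let $\Lambda(\xi)$ be the linear form whose coefficients are those of $\Phi$. By induction, $\xi_i$ equals the $i$-th monomial modulo the ideal generated by $g_1,\dots,g_N$. Thus $\Lambda(\xi)=\Phi(\pi)+\sum g_ia_i$ for some polynomials $a_i(\pi,\xi)$. With new variables $\zeta_1,\dots,\zeta_N$, set
$$g_0=\Lambda(\xi)+\sum_{i=1}^Ng_i\zeta_i=\Phi(\pi)+\sum_{i=1}^Ng_i(a_i+\zeta_i).$$
Given $\dot\pi$, determine the $\dot\xi_i$ successively from $\dot g_i=0$, and put $\dot\zeta_i=-\dot a_i$. Then $\dot g_0=\Phi'(\pi)\dot\pi$.

Each velocity in the list $\dot\xi_1,\dots,\dot\xi_N,\dot\zeta_1,\dots,\dot\zeta_N$ is linear in $\dot\pi$, with coefficients that are polynomials in $\pi$ and the *earlier* variables of the list. Substitute $(\xi,\zeta)=(K_1\alpha_1,\dots,K_{2N}\alpha_{2N})$. Choosing $K_1,K_2,\dots$ successively large gives $|\dot\alpha_l|\le\delta|\dot\pi|/(2N)$ on the stated set. □

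**Theorem 2.** *Let $X$ be a Banach space and let $d\ge3$ be an integer. The following are equivalent.*

*(a) Every polynomial of degree at most $d$ from $X$ to a Banach space obeys the strong multiplier rule.*

*(b) $X$ is reflexive, and every real polynomial of degree at most $d$ on $X$ is weakly sequentially continuous.*

*If (b) fails, there is a limiting pair $(t,G)$ in which $G:X\to\ell_2$ is a polynomial of degree at most $d$.*

*Proof.* Theorem 0 shows that (b) implies (a). We prove the last assertion.

Suppose first that $X$ is not reflexive. Then $X^*$ has a separable closed subspace $F$ that is not weak-star closed. Indeed, start with a separable closed nonreflexive subspace. If it is weak-star closed, it is the dual of a nonreflexive quotient $W$ of $X$, and we replace it by the kernel of an element of $W^{**}\setminus W$. Let the coordinates of $G$ be small multiples of a dense sequence in $F$. Choose $t\notin F$ in the weak-star closure of $F$. Then $t$ vanishes on $\ker G$, and every $y^*\circ G$ lies in $F$. So $(t,G)$ is a limiting pair.

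Now suppose that $X$ is reflexive and (b) fails. Every separable subspace of $X$ lies in a separable complemented subspace [L], so we may assume that $X$ is separable.

*Step 1: Coordinates.* Write $X=\mathbb R^2\times X_0$ and $x=(t,z,y)$. Condition (b) also fails for $X_0$. Let $m$ be the least degree of a real polynomial on $X_0$ that is not weakly sequentially continuous, so $2\le m\le d$. Expand that polynomial about a point where it is weakly sequentially discontinuous. After rescaling, we obtain an $m$-homogeneous polynomial $q$ and a weakly null sequence $(u_n)$ with $q(u_n)=1$. We may assume that $(u_n)$ is basic.

We also need a weakly null sequence $(u_n')$, bounded away from $0$, with $q(su_n')\ge0$ for all real $s$. If $m$ is even, take $u_n'=u_n$. If $m$ is odd, take a unit zero of $q$ in $\operatorname{span}\{u_{2n},u_{2n+1}\}$. Fix $K\ge4$ so that the norms of all these vectors lie in $[4/K,K]$.

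Choose distinct positive integers $i(k,n)$, for $k\ge1$ and $n\ge0$, that increase with $n$ and omit infinitely many positive integers. Call the omitted indices *free*, and call $i(k,n)$ *active* if $n\ge1$. Put $\varepsilon_j=(2m+4)^{-j}$.

We select $e_1,e_2,\dots$ successively, taking $e_j$ from $(u_n)$ if $j$ is active and from $(u_n')$ otherwise. Write
$$q(u+se_j)=q(u)+q(se_j)+\sum_{l=1}^{m-1}s^lq_{j,l}(u),\tag{2}$$
where $q_{j,l}$ is $(m-l)$-homogeneous. By taking each $e_j$ far enough along its sequence, we arrange that $(e_j)$ is basic with constant at most $2$ (the usual selection argument, [D, Chapter V]) and that
$$|q_{i,l}(u+se_j)-q_{i,l}(u)|\le\varepsilon_j\qquad(i<j,\ |s|\le1,\ \|u\|\le(j+1)K).\tag{3}$$
Condition (3) can be met because the $q_{i,l}$ are weakly sequentially continuous and balls are weakly sequentially compact.

Let $E$ be the closed span of the $e_j$. Extend the coefficient functionals to $X_0$ with norms at most $K$, and denote their values at $y$ by $y_j$. Put
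$$y_{k,n}=y_{i(k,n)},\qquad T_jy=y-\sum_{i\le j}y_ie_i,\qquad w=z-q(y).$$
We work in $\Omega=\{|t|<1,\ |z|<1,\ \|y\|<1/(2K)\}$, where $|y_j|<1/2$ and $\|T_jy\|\le(j+1)K$.

*Step 2: Nested inequalities.* Choose $C^\infty$ functions $\phi_k:\mathbb R\to[0,1]$ with $\phi_k(0)=1$ and $\phi_k=0$ on $[(2M_k)^{-m},\infty)$. For $k,n,j\ge1$ define
$$\beta_k=\tfrac12\Big(\phi_k(y_{k,0})+\sum_{n\ge1}2^{-n}M_ky_{k,n}\Big),\qquad I_{k,n}=M_ky_{k,n}-\theta_k(t)\gamma_n(\beta_{k+1}),$$
$$c_{k,j}=y_{k,0}-\sum_{n\ge1,\ i(k,n)\le j}y_{k,n}^m,\qquad r_j=w+q(T_jy).$$
The coordinate $y_{k,0}$ is meant to record $\sum_{n\ge1}y_{k,n}^m$. We enforce this through approximate forms of the inequalities $0\le c_{k,j}\le r_j$. Let $\mathcal F_j$ be the finite family consisting of

- $\pm I_{k,n}$, for $n\ge1$ and $i(k,n)\le j$;
- $\pm q_{i,l}(T_jy)$, for $i\le j$ and $1\le l<m$;
- $-c_{k,j}$ and $c_{k,j}-r_j$, for $i(k,0)\le j$.

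Let $D_j\ge0$ be the pointwise maximum of $\mathcal F_j$. We claim that on $\Omega$, for $j\ge2$,
$$D_{j-1}\le(m+1)D_j+\varepsilon_j.\tag{4}$$
Members of $\mathcal F_{j-1}$ of the first kind belong to $\mathcal F_j$. Those of the second kind are at most $D_j+\varepsilon_j$, by (3).

For the third kind, note that $q(y_je_j)\ge-D_j$. This is clear if $j$ is not active or $y_j\ge0$. If $j=i(k,n)$ is active and $y_j<0$, then $|y_j|^m\le M_k|y_j|\le|I_{k,n}|\le D_j$. Next, (2) gives
$$r_{j-1}\ge r_j+q(y_je_j)-(m-1)D_j.$$
Moreover, $c_{k,j-1}-c_{k,j}$ is either $0$ or $q(y_je_j)$. Hence $-c_{k,j-1}\le2D_j$ and $c_{k,j-1}-r_{j-1}\le(m+1)D_j$ whenever $i(k,0)\le j-1$. This proves (4). By the choice of the $\varepsilon_j$, for $x\in\Omega$,
$$D_j(x)<2\varepsilon_j\quad\Longrightarrow\quad D_i(x)<\varepsilon_i\ \text{ for all }i<j.\tag{5}$$

*Step 3: Smooth constraints.* Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
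$$h_j=1-\prod_{F\in\mathcal F_j}\chi(F/\varepsilon_j).$$
At $x\in\Omega$ put $\hat e_i=(0,q'(y)e_i,e_i)$, so that $w'(x)\hat e_i=0$. The following statements hold.

(i) Each $h_j$ is a $C^\infty$ function of finitely many polynomials of degree less than $m$ that vanish at $0$. Also $h_j(0)=0$.

(ii) If $x\in\Omega$, $w=0$, $y\in E$, and $h_j(x)<1$ for infinitely many $j$, then $t=0$.

(iii) $h_j'(x)\hat e_i=0$ if $i$ is free and $i\le j$.

(iv) There is $C\ge1$ such that each $x\in\Omega$ admits a vector $v$ with $h_j'(x)v=0$ for all $j$ and $\|v\|+\sup_i\|\hat e_i\|\le C$. This $v$ equals $(1,0,0)$ plus a finite combination of the $\hat e_i$ with $i$ not free.

In (i), only $r_j=z-\big(q(y)-q(T_jy)\big)$ needs comment. It has the required form by repeated use of (2).

In the situation of (ii), (5) gives $D_j(x)\to0$, so every $I_{k,n}$ vanishes at $x$. Since $y\in E$ and $w=0$, we have $r_j\to0$. Therefore $c_{k,j}\to0$, that is, $y_{k,0}=\sum_{n\ge1}y_{k,n}^m$. Lemma 1 now applies with $\eta_{k,n}=M_ky_{k,n}$ and $b_k=\phi_k(y_{k,0})$.

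Statement (iii) holds because $w$, $T_jy$, $t$ and all the $y_{k,n}$ have derivative zero along $\hat e_i$.

For (iv), observe that $h_j'(x)\neq0$ forces $0<h_j(x)<1$, and hence $\varepsilon_j<D_j(x)<2\varepsilon_j$. By (5), this happens for *at most one* $j$. If there is no such $j$, or if every $\theta_k'(t)$ vanishes, take $v=(1,0,0)$. Otherwise let $j$ be that index, let $1/(k+1)<|t|<1/k$, and take
$$v=(1,0,0)+\frac{\theta_k'(t)}{M_k}\sum_{n\ge1,\ i(k,n)\le j}\gamma_n(\beta_{k+1})\Big(\hat e_{i(k,n)}+m\,y_{k,n}^{m-1}\hat e_{i(k,0)}\Big).$$
Only indices at most $j$ occur, so $T_jy$ and $r_j$ have derivative zero along $v$. So does $c_{k,j}$, by the choice of the coefficient of $\hat e_{i(k,0)}$, and the other $c_{l,j}$ are unaffected. The members of $\mathcal F_j$ of the first kind are handled as in Theorem 1. Thus $h_j'(x)v=0$. The sum has at most two nonzero terms, which gives the uniform bound.

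*Step 4: Polynomial constraints.* Put $\lambda_1=1/4$. For $\nu=1,2,\dots$, let $p_\nu$ be a free index larger than all free indices used so far. By (i), write $h_{p_\nu}=H_\nu\circ\pi_\nu$, where $\pi_\nu$ is a tuple of polynomials of degree less than $m$ vanishing at $0$. Let $L_\nu\ge1$ bound $|\pi_\nu|$, $\|\pi_\nu'\|$ and $\|h_{p_\nu}'\|$ on $\Omega$. The $C^1$ Weierstrass theorem gives a polynomial $\Phi_\nu$ with $\Phi_\nu(0)=0$ such that, on $\Omega$,
$$|\Phi_\nu\circ\pi_\nu-h_{p_\nu}|<\tfrac12,\qquad\|(\Phi_\nu\circ\pi_\nu-h_{p_\nu})'\|\le\frac{\lambda_\nu}{2C}.\tag{6}$$
Put $\lambda_{\nu+1}=\lambda_\nu/(8CL_\nu)$. Apply Lemma 2 to $\Phi_\nu$, with $\rho=L_\nu$ and $\delta=\lambda_{\nu+1}/(CL_\nu)$, to obtain $g^\nu_0,\dots,g^\nu_{N_\nu}$. Let $A_\nu$ consist of the next $2N_\nu$ free indices after $p_\nu$, and put $\alpha_\nu=(y_i)_{i\in A_\nu}$.

Form $G:X\to\ell_2$ from $w$, from a sequence of linear functionals of $y$ with common kernel $E$, and from all the polynomials
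$$g_0^\nu(\pi_\nu,\alpha_\nu)+y_{p_\nu},\qquad g_i^\nu(\pi_\nu,\alpha_\nu)\quad(1\le i\le N_\nu).\tag{7}$$
These vanish at $0$ and have degree at most $\max\{3,m\}\le d$.

If $x\in\Omega$ and $G(x)=0$, then $\Phi_\nu(\pi_\nu(x))=-y_{p_\nu}<1/2$ for every $\nu$. Hence $h_{p_\nu}(x)<1$ by (6), and $t=0$ by (ii).

To verify (1), fix $x\in\Omega$. Take $v$ from (iv), and take $S_\nu$ from Lemma 2 at $(\pi_\nu(x),\alpha_\nu(x))$. Let $\mathcal K$ be the set of sequences $\sigma$, supported on the free indices used above, such that
$$|\sigma_{p_\nu}|\le\lambda_\nu,\qquad\sum_{i\in A_\nu}|\sigma_i|\le\lambda_{\nu+1}\qquad(\nu\ge1).$$
This is a compact convex subset of $B_{\ell_1}$. For $\sigma\in\mathcal K$ put $V=v+\sum\sigma_i\hat e_i$, so that $\|V\|\le C$. Define $\tilde\sigma$, supported on the same indices, by
$$\tilde\sigma_{p_\nu}=-(\Phi_\nu\circ\pi_\nu)'(x)V,\qquad(\tilde\sigma_i)_{i\in A_\nu}=S_\nu\pi_\nu'(x)V.$$
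The second expression has $\ell_1$ norm at most $\lambda_{\nu+1}$. By (6), (iii) and (iv),
$$|\tilde\sigma_{p_\nu}|\le\frac{\lambda_\nu}2+CL_\nu\sum_{i>p_\nu}|\sigma_i|\le\frac{\lambda_\nu}2+4CL_\nu\lambda_{\nu+1}=\lambda_\nu.$$
Thus $\sigma\mapsto\tilde\sigma$ maps $\mathcal K$ into itself. It is coordinatewise continuous, hence continuous, and has a fixed point by Schauder's theorem.

For the corresponding $V$, Lemma 2(c) shows that every polynomial in (7) has derivative zero along $V$. Also $w'(x)V=0$, the $y$-component of $V$ lies in $E$, and $t(V)=1$. This proves (1). □

On $\ell_p$, $1<p<\infty$, real polynomials of degree less than $p$ are weakly sequentially continuous [P], whereas $\sum x_n^d$ is not when $d\ge p$. So for $d\ge3$, condition (a) holds on $\ell_p$ exactly when $d<p$.

Passing to $\|G\|^2$ gives a scalar version: *every real polynomial on $X$ obeys the rule if and only if $X$ is reflexive and every real polynomial on $X$ is weakly sequentially continuous.* Tsirelson's original space has these properties [AAD]. Hence the function in Theorem 1 cannot always be a polynomial.

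The proof of Theorem 2 uses the cubic terms in Lemma 2. We do not know whether the theorem holds for $d=2$.

In Hilbert space a different method gives an example in closed form. Its use of a multiplication operator without eigenvalues is borrowed from Shkarin's polynomial counterexample to Rolle's theorem [S]. Here approximate critical points must also be excluded, and we do this by scaling.

**Theorem 3.** *(a) On the real Hilbert space $H=\mathbb R\times L^2((0,1);\mathbb C)$, let*
$$P(t,u)=\int_0^1\big|t\,s^{3/2}u(s)-\sigma(t,u)\big|^2ds,\qquad\sigma(t,u)=\frac{t^2-\|u\|^2}2+\mathrm i\int_0^1s|u(s)|^2ds.$$
*Then $P$ is a $4$-homogeneous polynomial, positive except at the origin, and $|\partial_tP|\le C\|\nabla_uP\|$ on $H$ for some $C$. Consequently $(t,P)$ is a limiting pair with $\Omega=H$.*

*(b) On a reflexive space, every real polynomial of degree at most three obeys the strong multiplier rule.*

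*Proof.* (a) We have $P(0,u)\ge\|u\|^4/4$. If $t\ne0$ and $P(t,u)=0$, then $u=\sigma s^{-3/2}/t\in L^2$. This forces $\sigma=0$ and $u=0$, contradicting $\sigma(t,0)=t^2/2$.

For $\|u\|=1$ and small $|t|$, Euler's identity gives $\langle\nabla_uP,u\rangle=4P-t\partial_tP\ge1/2$, while $\partial_tP$ is bounded. By homogeneity, the desired inequality holds where $\|u\|\ge\rho|t|$, for some $\rho$. Put $p=P(1,\cdot)$. Since $\partial_tP(1,u)=4p(u)-\langle\nabla p(u),u\rangle$, it remains to show that
$$\inf_{\|u\|\le\rho}\|\nabla p(u)\|/p(u)>0.$$
Suppose instead that this ratio tends to $0$ along a sequence. We suppress its index for now. Subscripts $1$ and $2$ denote real and imaginary parts.

*Rescaling.* Let $L=p(u)^{-1/3}$, which is bounded below by some $L_0>0$. On $(0,L)$ put
$$w(s)=L^{-1/2}u(s/L),\qquad\zeta=L\sigma(1,u),\qquad\psi=s^{3/2}w-\zeta.$$
Let $z=\|w\|^2=\|u\|^2$, $\tau=\int_0^L\psi$, $a=L\tau_1$ and $b=2\tau_2$. Then
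$$\|\psi\|=1,\qquad\zeta_1=\tfrac12L(1-z),\qquad\zeta_2=\int_0^Ls|w|^2.$$
With $\Gamma=s^{3/2}u-\sigma(1,u)$ and $\omega=\int_0^1\Gamma$, differentiation gives $\frac12\nabla p=s^{3/2}\Gamma+(\omega_1-2\omega_2s)u$. After the change of variables, the function
$$r=s^{3/2}\psi+(a-bs)w\tag{8}$$
therefore has norm $\|\nabla p\|/(2p)\to0$. Using $s^{3/2}w=\psi+\zeta$, we obtain
$$2\tau_1\zeta_1=a(1-z),\qquad2\langle r,w\rangle=2+a(1+z)-b\zeta_2.\tag{9}$$

*Passage to a limit.* Restricting $\zeta=s^{3/2}w-\psi$ to $(0,L_0)$ shows that $\zeta$ is bounded. By (9), $|a|\le C_1(1+|b|)$. For $T\ge1$, (8) and the Cauchy–Schwarz inequality give
$$\int_{T<s<L}|\psi|\le\frac{\|r\|+|a|\rho}T+|b|\sqrt{\zeta_2/T}\le\frac{C_2(1+|b|)}{\sqrt T}.\tag{10}$$
Thus $|b|\le2|\tau|\le2\sqrt T+2C_2(1+|b|)/\sqrt T$. Fixing a large $T$ shows that $b$, $\tau$ and $a$ are bounded.

Extend the functions by zero. Pass to a subsequence along which $w$ and $\psi$ converge weakly, $L$ converges in $[L_0,\infty]$, and $z,\zeta,\tau,a,b$ converge. From now on these letters denote the limits, and the terms of the sequence carry an index $n$. By (10), $\psi$ is integrable and $\tau=\int_0^L\psi$. By (8),
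$$q(s)w(s)=\zeta s^{3/2}\ \text{ a.e. on }(0,L),\qquad\text{where } q(s)=s^3-bs+a.$$

Suppose $\zeta=0$. Then $z=1$, and $a=-1$ by (9). Since $\int s|w_n|^2\to0$, the norm of $w_n$ on any interval $(0,\eta)$ tends to $1$. Restricting (8) to that interval gives $1\le\eta^{3/2}+|b|\eta$, which is false for small $\eta$.

So $\zeta\ne0$. As $w\in L^2$, the polynomial $q$ has no zero in $(0,L]\cap\mathbb R$. Also $\tau=k\zeta$, where $k=\int_0^L(s^3/q-1)\,ds$ is real. Hence $b=2k\zeta_2$, and (9) becomes
$$2k\zeta_1^2=a(1-z),\qquad2k\zeta_2^2=2+a(1+z).\tag{11}$$

*The case $q<0$ on $(0,L)$.* Here $L<\infty$, $k<0$ and $b\le0$. From $q(L)<0$ we get $a<-L^3$, and then $z\le1$ by (11). But
$$|a|=L|\tau_1|\le L\big(\tfrac12L^2\|w\|+L|\zeta_1|\big)\le\tfrac12L^3(\sqrt z+1-z)\le L^3,$$
a contradiction.

*The case $q>0$ on $(0,L)$.* Here $a\ge0$, so (11) gives $k>0$ and $b>0$. Positivity of $q$ near $0$ then gives $a>0$. Consequently there is $c>0$ such that, for large $n$,
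$$q_n(s):=s^3-b_ns+a_n\ge c(1+s^3)\quad\text{on }(0,L_n).$$
Since $w_n=(\zeta_ns^{3/2}+r_n)/q_n$, dominated convergence shows that $\sqrt{1+s}\,w_n\to\sqrt{1+s}\,w$ in $L^2$. Therefore
$$z=|\zeta|^2\int_0^L\frac{s^3}{q^2},\qquad\zeta_2=|\zeta|^2\int_0^L\frac{s^4}{q^2}.$$
Integration by parts gives
$$k=\Big[\frac{s(bs-a)}{q(s)}\Big]_0^L-\int_0^L\frac{s^3(3a-2bs)}{q^2}\,ds.$$
The boundary term vanishes if $L=\infty$. If $L<\infty$ it is positive, because $k>0$ forces $bL>a$. Multiplying by $|\zeta|^2$ yields $k|\zeta|^2\ge-3az+4k\zeta_2^2$. By (11),
$$0\le k\zeta_1^2+3az-3k\zeta_2^2=-3-a(1-z)=-3-2k\zeta_1^2<0.$$
This contradiction proves the gradient inequality. Condition (1) holds with $v=(1,-\partial_tP\,\nabla_uP/\|\nabla_uP\|^2)$, or with $v=(1,0)$ where $\nabla_uP=0$.

(b) Let $0$ minimize $f$ locally on $\{g=0\}$, and put $t=f'(0)$. We may assume that $t\ne0$ and, by the Lagrange multiplier theorem, that $g'(0)=0$. Write $g=g_2+g_3$ as a sum of homogeneous parts.

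If $t(v)<0$, then $g(sv)\ne0$ for small $s>0$, locally uniformly in $v$. By connectedness the sign does not depend on $v$, and we may take it to be positive. Thus $g_2\ge0$. On the closed subspace $N=\{g_2=0\}$ we have $g_3>0$ wherever $t<0$.

For $v\in N$ and $u\in X$,
$$s^{-2}g'(sv+s^2u)\to g_3'(v)+g_2'(u)\qquad(s\to0).$$
By reflexivity, the functionals $g_2'(u)$ are norm dense in $N^\perp$. So it suffices to find $v\in N$ such that $t|_N$ is a multiple of $g_3'(v)|_N$.

If $t|_N=0$, take $v=0$. Otherwise the odd function $g_3$ vanishes on $N\cap\ker t$, so $g_3=tQ$ on $N$ for a nonzero quadratic form $Q\le0$. Any $v\in N\cap\ker t$ with $Q(v)\neq0$ will do. If there is none, semidefiniteness makes $Q$ a multiple of $t^2$, and any $v\in N$ with $t(v)\neq0$ will do. □

We finish with the consequences for sum rules and mean value inequalities. Write $\delta_S$ for the function equal to $0$ on $S$ and to $+\infty$ elsewhere. Let $\partial$ be any subdifferential such that
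$$\partial\big(\ell+\delta_{\{\varphi\le0\}}\big)(x)\subset\ell+\mathbb R\,\varphi'(x)\tag{12}$$
whenever $\ell\in X^*$ and $\varphi$ is a $C^1$ function without critical points. The Fréchet, Gâteaux, limiting and Clarke subdifferentials all have this property.

**Theorem 4.** *Let $X$ be an infinite dimensional Banach space and let $c>0$. There are $\ell\in X^*$, a closed half-space $S$, and a $C^1$ function $\varphi$ without critical points such that $f_1=\ell+\delta_S$ and $f_2=\delta_{\{\varphi\le0\}}$ satisfy:*

*(a) $f_1+f_2$ attains a finite local minimum at $0$;*

*(b) for every $\partial$ satisfying (12), $\|x_1^*+x_2^*\|\ge c$ whenever $x_n^*\in\partial f_n(x_n)$ and $x_1,x_2$ are sufficiently close to $0$.*

*One can take $\varphi$ to be a polynomial if $X$ is not reflexive or has a real polynomial that is not weakly sequentially continuous. If $X$ is a Hilbert space, one can take $\varphi$ of degree four.*

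*Proof.* Write $X=X_0\times\mathbb R$. Theorem 1, 2 or 3, as appropriate, gives a limiting pair $(t,g)$ on $X_0$ with $g\ge0$. Put $S=X_0\times(-\infty,0]$, $\varphi(y,r)=g(y)-r$ and $\ell(y,r)=\lambda t(y)$.

The sum $f_1+f_2$ is finite only where $r=g(y)=0$, which gives (a). By (12), the restriction of $x_1^*+x_2^*$ to $X_0$ has the form $\lambda t+\mu g'(y)$ with $y$ near $0$. This gives (b) for large $\lambda$. □

The Clarke–Ledyaev mean value inequality [CL] uses the limit of the infima of $f$ over shrinking uniform neighborhoods of a convex set $Z$. It was shown in [VZ] that this limit cannot be replaced by $\inf_Zf$. Theorem 3 shows that the replacement fails even for Clarke's subdifferential and a linear function restricted to a quartic domain.

Indeed, on $H\times\mathbb R$ take $f=t+\delta_{\operatorname{epi}P}$ and $Z=B_H\times\{0\}$. Then $\inf_Zf=f(0)=0$. For each $\varepsilon>0$, the modified inequality would provide a subgradient of $f$ that exceeds $-\varepsilon$ throughout $Z$. By (12), this would give $\|t+\mu P'(x)\|\le\varepsilon$ for some $x\in H$ and $\mu\in\mathbb R$, which is impossible for small $\varepsilon$.
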